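# Two BiLipREN Layers Approach the Entropy Rate: A Nonlinear Kolmogorov–Szegő Theorem for Robustly Invertible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-Lipschitz recurrent equilibrium network (BiLipREN) is a cascade of strongly monotone layers that is contracting and has a contracting causal inverse. We show that these constraints cost nothing in likelihood when width and Lipschitz bounds are unrestricted. For every stationary process with finite variance and finite differential entropy rate, the infimum of the negative log-likelihood over two-layer BiLipRENs equals the entropy rate. The same near-optimal model can reproduce the law of the process on any prescribed finite window, to any accuracy in total variation. No Markov, mixing or ergodicity assumption is needed. One layer does not suffice, even for Gaussian data. For inputs of the same class, we also determine which causal time-invariant systems with finite output variance are mean-square limits of BiLipRENs. With one channel they are the systems that are monotone in the current input, including delays, and two layers suffice. With two or more channels all of them are limits, and five layers suffice.

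**Index Terms:** Spectral factorization, contraction, incremental passivity, normalizing flows, universal approximation.

## I. Introduction

In linear prediction, nothing is lost by requiring a model to be stable with a stable inverse. By the Kolmogorov–Szegő theorem [3], minimum-phase filters approach the best linear prediction error of any stationary process with finite variance, whatever mechanism produced it.

Zhang, Wang and Manchester [1] proposed robust invertibility as a nonlinear counterpart of the minimum-phase property, and the BiLipREN as a model class that has it by construction. They train the BiLipREN by maximum likelihood and interpret it as a nonlinear spectral factor. This paper proves the analogue of the Kolmogorov–Szegő theorem that this interpretation calls for.

### A. Spectral Factorization and Generative Modelling

Wiener [4] proposed to whiten a stationary process through its conditional distribution functions, as in Rosenblatt's transformation [5], and then to regenerate it from the resulting noise. Rosenblatt showed that the second step can fail [6]. The whitening filter need not have an inverse that forgets its initial state.

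Robust invertibility demands much more than Wiener did. Both the filter and its inverse must forget exponentially, for every input signal. One might therefore expect a permanent loss of likelihood on data from multistable, chaotic or non-minimum-phase sources. We show that there is none, provided the variance and entropy rate are finite.

### B. Universality of Flows and Recurrent Models

Several normalizing flows are universal in a fixed dimension [7], [8], some at constant depth if poor conditioning is allowed [9]. These results do not produce a time-invariant filter with a stable inverse. Conversely, stable recurrent models approximate fading-memory systems uniformly [10], [11] and general filters in $L^p$ [12], but the approximations need not be invertible. Our problem is to meet both requirements on an infinite horizon.

### C. Cascades of Monotone Systems

A strongly monotone scalar linear system has phase less than $\pi/2$ in magnitude. The depth of an exact linear cascade, such as the one suggested in [1], must therefore grow with the phase of the target. For static maps, factorizations into optimal transport maps are studied in [14]. In the statistical setting considered here, nonlinear layers remove the dependence of depth on the target.

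Our construction switches a filter off at rare times that can be recognized from either its input or its output. This idea comes from the marker automorphisms of symbolic dynamics [15]. Here the markers are produced by a diode–capacitor peak detector. Its passivity is what allows the switched filter to split into two monotone layers.

### D. Contributions

Call a stationary process *regular* if it has finite variance and finite differential entropy rate.

- For every regular process, one two-layer BiLipREN is nearly optimal in likelihood and also generates nearly the correct law on a prescribed window (Theorem 2).
- One layer leaves an explicit likelihood gap for some scalar Gaussian processes (Theorem 3).
- For regular inputs, we determine the mean-square closure of the BiLipRENs. Two layers reach it for one channel, and five for several channels (Theorem 4).

These are approximation results. We give no upper bounds on width or Lipschitz constants, and Section VIII shows that the latter must sometimes diverge.

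**Notation.** Processes are indexed by $\mathbb Z$, take values in $\mathbb R^m$, and are strictly stationary. Superscripts denote coordinates, $y_{<0}$ is the past, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. *White noise* is i.i.d. $\mathcal N(0,I)$, and $\gamma$ is the standard Gaussian density in any dimension. We write $h$ for differential entropy, $D$ for relative entropy and $d_{TV}$ for total variation distance. Maps converge *in $\mathrm{Lip}_{loc}$* if, on every ball, the supremum and the Lipschitz constant of the difference tend to zero. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## II. Problem Formulation

**Definition 1.** A process $\boldsymbol y$ is *regular* if $\|y_0\|<\infty$ and
$$\bar h(\boldsymbol y):=\lim_{r\to\infty}h(y_0\mid y_{-1},\dots,y_{-r})>-\infty .$$

Finite blocks of a regular process have densities of finite entropy. Moreover, $y_0$ has a conditional density given $y_{<0}$, and $h(y_0\mid y_{<0})=\bar h(\boldsymbol y)$ [16].

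Let $\mathcal G$ be a BiLipREN, as recalled in Section III. Put $\mathcal W=\mathcal G^{-1}$ and $\boldsymbol w=\mathcal W(\boldsymbol y)$. The steady-state value per sample of the training loss in [1] is
$$L(\mathcal W)=\mathbb E\Big[-\log\gamma(w_0)-\log\Big|\det\frac{\partial w_0}{\partial y_0}\Big|\Big].\tag{1}$$
For regular $\boldsymbol y$ the derivative exists almost surely, by Rademacher's theorem. The processes $\boldsymbol w$ and $\boldsymbol y$ have the same past, so a change of variables shows that $\boldsymbol w$ is regular and
$$L(\mathcal W)-\bar h(\boldsymbol y)=\mathbb E[-\log\gamma(w_0)]-\bar h(\boldsymbol w)\ge0.\tag{2}$$
This gap is the relative entropy rate of $\boldsymbol w$ with respect to white noise. It is also the mean relative entropy between the true and the modelled one-step predictive laws.

**Problem 1.** For which processes, and at what depth, can the gap (2) be made arbitrarily small? Can the same model also generate accurate samples?

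**Problem 2.** Which causal systems can BiLipRENs fit with arbitrarily small mean-square simulation error?

## III. Background

### A. Monotone Layers

**Definition 2.** A system $x_{t+1}=f(x_t,u_t)$, $y_t=g(x_t,u_t)$ is a *monotone layer* if there are a positive definite quadratic form $V$ and constants $\alpha\in(0,1)$ and $\sigma,\eta>0$, with $\sigma\eta<1$, such that
$$V(\Delta x_+)-\alpha^2V(\Delta x)\le2\langle\Delta u,\Delta y\rangle-\sigma|\Delta u|^2-\eta|\Delta y|^2\tag{3}$$
for any two state–input pairs. Here $x_+$ denotes the next state.

By [1, Theorem 2] and its proof, $g(x,\cdot)$ is a bi-Lipschitz bijection with constants depending only on $\sigma,\eta$. The inverse system satisfies (3) with $\sigma$ and $\eta$ exchanged. In coordinates where $V=|\cdot|^2$, inequality (3) says exactly that the map
$$\big(\alpha x,\ \sqrt{1/\eta-\sigma}\,u\big)\longmapsto\big(f(x,u),\ \sqrt\eta\,(g(x,u)-u/\eta)\big)\tag{4}$$
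is 1-Lipschitz.

By contraction, an input of finite variance determines a unique jointly stationary state. This state has finite variance and is a function of the past input. All responses below are these steady-state responses. Taking expectations in (3) gives
$$\mathbb E\langle\Delta u_0,\Delta y_0\rangle\ge0\tag{5}$$
for any two jointly stationary inputs of finite variance.

### B. Monotone RENs and the BiLipREN

In a recurrent equilibrium network (REN) [2], the vector $(x_+,v,y)$ is an affine function of $(x,s,u)$. The vector $s$ is obtained from $v$ by a coordinatewise activation with slopes in $[0,1]$. The REN is *acyclic* if the dependence of $v$ on $s$ is strictly lower triangular.

A *monotone REN* is one that satisfies the matrix inequality of [1, Theorem 3]. Up to the naming of the two constants, this requires a positive definite $V$ and a positive diagonal $\Lambda$ such that
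$$V(\Delta x_+)-V(\Delta x)+2\Delta s^\top\Lambda(\Delta v-\Delta s)<2\langle\Delta u,\Delta y\rangle-\sigma|\Delta u|^2-\eta|\Delta y|^2\tag{6}$$
for all nonzero $(\Delta x,\Delta s,\Delta u)$, treated as free variables. Such a REN is a monotone layer.

A *$K$-layer BiLipREN* is a cascade $\mathcal O_K\circ\mathcal M_K\circ\cdots\circ\mathcal M_1\circ\mathcal O_0$ of monotone RENs $\mathcal M_k$ and static affine isometries $\mathcal O_k$. It is robustly invertible, and its inverse is again a $K$-layer BiLipREN [1].

## IV. Robustly Invertible Filters via a Peak Detector and Two Monotone Layers

We begin with finite-memory filters whose inverses may be unstable, and repair them on an event of small probability.

**Definition 3.** An *elementary filter* has the form
$$\mathcal T(\boldsymbol y)_t=y_t+\tau(p_t,y_t),\qquad p_t=(y_{t-1},\dots,y_{t-r}),$$
where $r\ge1$, the map $\tau$ is smooth, and:

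- $\tau^j$ depends only on $p,y^1,\dots,y^j$, and $1+\partial\tau^j/\partial y^j>0$;
- for some $R$, the derivative of $\tau$ in any scalar variable vanishes whenever that variable has modulus at least $R$.

By compactness, $\tau$ and its first derivatives are bounded, and $1+\partial\tau^j/\partial y^j\ge c$ for some $c\in(0,1]$.

**Theorem 1.** *Let $\mathcal T$ be elementary, $\boldsymbol y$ regular and $\boldsymbol u$ white noise. For every $\varepsilon>0$ there is a cascade $\mathcal W$ of two $C^1$ monotone layers such that, with $\boldsymbol w=\mathcal W(\boldsymbol y)$:*

1. *$|w_0-y_0|\le C$ and $\det(\partial w_0/\partial y_0)\ge c^m$, where $C$ depends only on $\mathcal T$.*
2. *With probability at least $1-\varepsilon$, the values $w_0$ and $\mathcal T(\boldsymbol y)_0$ agree, and so do their derivatives in $y_0$.*
3. *With probability at least $1-\varepsilon$, $\mathcal T(\mathcal W^{-1}(\boldsymbol u))_0=u_0$.*

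The proof occupies the rest of this section.

### A. The Peak Detector

For $a\in(0,1)$ put $B=(1-a)^{-1/2}$ and $\rho(s)=\int_{-\infty}^s\chi\big(s'/(1-a)\big)\,ds'$. Thus $0\le\rho'\le1$, $\rho=0$ on $(-\infty,0]$, and $\rho(s)\ge s-(1-a)$. The *detector* with scalar input $s_t$ is the contracting system
$$\ell_t=ax_t-B,\qquad \iota_t=\rho(s_t-\ell_t),\qquad x_{t+1}=ax_t+\iota_t.\tag{7}$$
It models a leaking capacitor, charged by a diode current $\iota_t$ whenever the input exceeds the level $\ell_t$. In this section the prefix $\delta$ denotes an infinitesimal variation.

**Lemma 1.**

1. *All variations satisfy $2\,\delta s\,\delta\iota\ge(\delta x_+)^2-a^2(\delta x)^2$.*
2. *For a stationary input of finite variance, almost surely $x_0>0$ for $a$ near $1$, and $\liminf_{a\to1}\ell_0\ge\sup_{k\ge1}s_{-k}$.*
3. *If $s_t=y_t^1$ with $\boldsymbol y$ regular, then $\sup_{k\ge1}s_{-k}>s_0$ almost surely.*

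*Proof.* Claim 1): The slope bound on $\rho$ gives $\delta\iota(\delta s-a\,\delta x)\ge(\delta\iota)^2$. Hence $2\,\delta s\,\delta\iota\ge2a\,\delta x\,\delta\iota+(\delta\iota)^2$, which is the claim.

Claim 2): We have $x_{t+1}\ge ax_t$ and $x_{t+1}\ge s_t+B-(1-a)$. So $x_0\to\infty$ as $a\to1$, and for each $k\ge1$,
$$\ell_0\ge a^k\big(s_{-k}-(1-a)\big)-(1-a^k)B\longrightarrow s_{-k}.$$

Claim 3): The process $\sup_{t'\le t}s_{t'}$ is stationary and nondecreasing in $t$. It is therefore almost surely constant in $t$, with value $S\in(-\infty,\infty]$. On the event $\{s_0=S\}$, Poincaré recurrence gives $s_{-k}=s_0$ for some $k\ge1$. This has probability zero, because finite blocks have densities. ∎

### B. The Switched Filter

Drive the detector with $y^1$. Let $H(x)=1/(1+e^{-x})$ and $b=\sup|\tau^1|$, and fix $\lambda>0$. Define
$$\begin{aligned}
\theta_t&=\prod_{k=1}^r\chi\Big(\frac{H(x_{t-k})-H(x_t)}{\lambda}-1\Big),\\
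v_t^1&=y_t^1+\theta_t\,\chi\Big(\frac{\ell_t-y_t^1}{1-a}\Big)\big(\tau^1(p_t,y_t)-b\big),\\
v_t^j&=y_t^j+\theta_t\,\tau^j(p_t,y_t)\qquad(j\ge2),
\end{aligned}\tag{8}$$
and set $\mathcal W(\boldsymbol y)_t=v_t+be_1$, where $e_1$ is the first coordinate vector. The gate $\theta_t$ is open only while the capacitor discharges.

The matrix $J=\partial v_t/\partial y_t$ is lower triangular with $J_{jj}\ge c$. For $j=1$, the extra term obtained by differentiating $\chi$ is nonnegative because $\tau^1\le b$. Also $|v_t-y_t|$ is bounded in terms of $\tau$ alone. This gives Claim 1) of Theorem 1.

We have $v_t^1\le y_t^1$, with equality whenever $y_t^1\ge\ell_t$. Consequently
$$\rho(v_t^1-\ell_t)=\rho(y_t^1-\ell_t).\tag{9}$$
The detector thus has the same trajectory whether it is driven by $y^1$ or by $v^1$.

### C. Factorization into Two Layers

**Lemma 2.** *For every $a$ and $\lambda$, the system $\mathcal W$ is a cascade of two $C^1$ monotone layers.*

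*Remark 1.* A triangular matrix with positive diagonal has positive definite symmetric part after its rows are given rapidly decreasing weights. Bounded weights cannot decrease forever. Below, the weights decrease with the capacitor voltage and are restored while the gate is closed.

*Proof.* Take parameters $\kappa\in(0,1)$, $\Gamma>1$ and $\beta>0$, to be chosen in this order. Let $\kappa_j$ be the $j$th power of $\kappa$, and let $\omega(x)=\Gamma^{H(x)}$. Define an intermediate signal by
$$z_t=\hat z_t+\beta\iota_te_1,\qquad \hat z_t^j=\kappa_j\big(v_t^j+\omega(x_t)\tanh v_t^j\big).\tag{10}$$
By (9), the map $\mathcal B:\boldsymbol v\mapsto\boldsymbol z$ is a system with the single state $x$. We show that $\mathcal B$ and $\mathcal A:\boldsymbol y\mapsto\boldsymbol z$ are smooth monotone layers. The lemma then follows from $\mathcal W=\mathcal B^{-1}\circ\mathcal A+be_1$ and the inverse function theorem.

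*Realization of $\mathcal A$.* Write $\tau(p,y)=\tilde\tau(\tanh p,y)$. Here $\tilde\tau$ is smooth on $\mathbb R^{mr}\times\mathbb R^m$, and is extended constantly beyond $\pm\tanh R$ in each of its first $mr$ variables. Use the states $X=(x^{(0)},\dots,x^{(r)})$ and $\xi=(\xi^{(1)},\dots,\xi^{(r)})$, with
$$x^{(0)}_+=ax^{(0)}+\iota,\qquad \xi^{(1)}_+=\omega(x^{(0)})^{1/2}\tanh y,$$
and with the remaining components shifted by one place. In (8), replace $x_{t-k}$ by $x^{(k)}$ and $\tanh y_{t-k}$ by $\omega(x^{(k)})^{-1/2}\xi^{(k)}$.

This realization is smooth, with bounded first derivatives on the whole state space. In particular, an unbounded component of $\xi$ appears in a derivative only when multiplied by a derivative of $\tilde\tau$ that vanishes for large values of that component.

*Estimates.* Let $C$ denote constants that depend only on $\mathcal T$. Let $C'$ denote constants that may depend on every parameter except $\beta$. At an arbitrary state and input, put $\omega=\omega(x^{(0)})$ and
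$$d_j=\kappa_j(1+\omega\tanh'v^j),\qquad N^2=\sum_jd_j(\delta y^j)^2 .$$
Then $\kappa_m\le d_j\le2\kappa_j\omega$. Up to terms bounded by $C'|\delta X|$,
$$\delta\hat z^j=d_j\,(J\delta y+E\,\delta\xi)^j,\qquad E=\partial v/\partial\xi .$$

If $l<j$ and $J_{jl}\ne0$, then $|J_{jl}|\le C$ and $|y^l|<R$. Hence $|v^l|\le C$ and $d_j\le C\kappa\,d_l$. For small $\kappa$ it follows that
$$2\sum_jd_j\,\delta y^j(J\delta y)^j\ge(2c-C\sqrt\kappa)N^2\ge cN^2 .$$

If $\theta\ne0$, then $\omega(x^{(k)})\ge\Gamma^\lambda\omega$ for all $k\ge1$. If $\theta=0$, then $E=0$. In both cases $E$ has norm at most $C\Gamma^{-\lambda/2}\omega^{-1/2}$. By the Cauchy–Schwarz inequality,
$$2\langle\delta y,\delta\hat z\rangle\ge cN^2-C\Gamma^{-\lambda/2}N|\delta\xi|-C'N|\delta X|.\tag{11}$$

Finally, $|v-y|\le C$ gives $(\tanh'y^j)^2\le C\tanh'v^j$. Therefore
$$|\delta\xi^{(1)}_+|^2\le C_\kappa N^2+C'|\delta X|^2,\tag{12}$$
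where $C_\kappa=C/\kappa_m$ does not depend on $\Gamma$.

*Storage function.* Put $\beta_0=c/(2rC_\kappa)$, $\beta_1=\beta(1-a^2)/(r+1)$ and
$$V=\beta\,(x^{(0)})^2+\sum_{k=1}^r(r+1-k)\big(\beta_1(x^{(k)})^2+\beta_0|\xi^{(k)}|^2\big).$$
Write $V_\delta$ and $V_\delta^+$ for its values on the present and next state variations. Lemma 1 gives
$$V^+_\delta-V_\delta\le2\beta\,\delta y^1\delta\iota-\beta_1|\delta X|^2+\beta_0\big(r|\delta\xi_+^{(1)}|^2-|\delta\xi|^2\big).$$
Combining this with (10)–(12),
$$\begin{aligned}2\langle\delta y,\delta z\rangle-V_\delta^++V_\delta\ \ge\ &\tfrac c2N^2-C\Gamma^{-\lambda/2}N|\delta\xi|+\beta_0|\delta\xi|^2\\&-C'N|\delta X|+(\beta_1-C')|\delta X|^2 .\end{aligned}$$
Choose $\Gamma$ so that $C\Gamma^{-\lambda/2}\le\frac12\sqrt{c\beta_0}$, and then choose $\beta$ large. The right side is then at least a fixed positive multiple of $|\delta y|^2+|\delta\xi|^2+|\delta X|^2$.

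That sum dominates a fixed multiple of $|\delta z|^2$. So (3) holds for variations, with some $\alpha<1$ and small $\sigma,\eta>0$. Integrating along the segment between two state–input pairs and applying Jensen's inequality gives (3) itself.

*The layer $\mathcal B$.* Here $2\langle\delta v,\delta\hat z\rangle\ge2\kappa_m|\delta v|^2-C'|\delta v||\delta x|$. With $V=\beta x^2$, Lemma 1 gives
$$2\langle\delta v,\delta z\rangle-V_\delta^++V_\delta\ge2\kappa_m|\delta v|^2-C'|\delta v||\delta x|+\beta(1-a^2)(\delta x)^2 .$$
This is uniformly positive definite for large $\beta$, and we conclude in the same way. ∎

### D. The Gate Is Almost Always Open

It remains to prove Claims 2) and 3) of Theorem 1. Consider the event
$$x_0>0\quad\text{and}\quad y_t^1<\ell_t-(1-a)\ \text{ for }-r\le t\le0.\tag{13}$$
For the regular input $\boldsymbol y$, its probability tends to one as $a\to1$, by Lemma 1.

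The same holds when the input is $\mathcal W^{-1}(\boldsymbol u)$, uniformly in $\lambda$. By (9), the detector is then driven by $v^1=u^1-b$, whose past supremum is infinite. So $\ell_t\to\infty$, while the first input coordinate is at most $u_t^1+b$.

Fix $a$ so that both probabilities exceed $1-\varepsilon/2$. On (13) no current flows, so $x_{-k}=a^{-k}x_0>x_0$ for $1\le k\le r$. In both cases the law of $x_0$ does not depend on $\lambda$. For small $\lambda$, the event (13) therefore holds together with $\theta_0=1$ with probability at least $1-\varepsilon$. On that event, (8) shows that $v_0+be_1=y_0+\tau(p_0,y_0)$ in a neighbourhood of the current input. Theorem 1 follows. ∎

## V. Realization by Recurrent Equilibrium Networks

The layers above must now be replaced by RENs that satisfy (6). Since the loss contains a Jacobian, uniform approximation is not enough.

### A. Certified Static Networks

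Consider an acyclic network $\zeta\mapsto F(\zeta)$, in which $s=\mathrm{ReLU}(v)$ and $(v,F)$ is affine in $(\zeta,s)$. Call it *certified* if, for some positive diagonal $\Lambda$,
$$|\Delta F|^2+2\Delta s^\top\Lambda(\Delta v-\Delta s)\le|\Delta\zeta|^2\tag{14}$$
for all free $(\Delta\zeta,\Delta s)$. Certified networks are 1-Lipschitz.

Affine 1-Lipschitz maps are certified. So is the *fold*, which replaces one coordinate $v$ by $|v|=2s-v$, with $\Lambda=2$. Adding the inequalities (14) shows that certification is preserved under composition, under averaging, and under stacking $(c_1F_1,c_2F_2)$ with $c_1^2+c_2^2\le1$.

**Lemma 3.** *Every 1-Lipschitz $C^1$ map between Euclidean spaces is a limit in $\mathrm{Lip}_{loc}$ of certified networks.*

*Remark 2.* Uniform density of 1-Lipschitz absolute-value networks is proved in [13], and interpolation by folding is in the spirit of Brehm [18]. We include a short proof of that step, and then obtain convergence of derivatives by averaging.

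*Proof.* By scaling, assume the target $F$ is $c_1$-Lipschitz with $c_1<1$. Put $c_2=(1-c_1^2)^{1/2}$.

*Interpolation.* Given distinct points $\zeta_1,\dots,\zeta_n$, choose a unit vector $e$ for which the numbers $b_i=\langle e,\zeta_i\rangle$ are distinct. The network $F_0(\zeta)=n^{-1/2}(|\langle e,\zeta\rangle-b_j|)_j$ is certified. The points $F_0(\zeta_i)$ are affinely independent, because the matrix $(|b_i-b_j|)$ is negative definite on vectors with zero sum. Hence both configurations
$$P_i=(c_1\zeta_i,\ c_2F_0(\zeta_i)),\qquad Q_i=(F(\zeta_i),\ c_2F_0(\zeta_i))$$
are affinely independent. A certified network maps $\zeta_i$ to $P_i$, and $|Q_i-Q_j|\le|P_i-P_j|$.

Squared-distance matrices of affinely independent configurations form an open convex cone among symmetric matrices with zero diagonal [17]. We can therefore pass from the matrix of $P$ to that of $Q$, within a fixed compact subset of the cone, by finitely many arbitrarily small steps that each lower a single distance.

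To lower $d_{ij}^2$ by $4t^2$, let $q_i=t$, $q_j=-t$, and $q_k=0$ otherwise. For small $t$, the matrix $d_{kl}^2-(q_k-q_l)^2$ lies in the cone, so it is realized by some points $Z_k$. The current configuration is congruent to $(q_k,Z_k)_k$. Folding the first coordinate lowers $d_{ij}^2$ by $4t^2$ and changes no other distance.

Congruent configurations are related by an affine 1-Lipschitz map. So a certified network maps each $\zeta_i$ to $Q_i$, and after projection to $F(\zeta_i)$. Interpolating on fine nets gives uniform approximation on any ball.

*Derivatives.* Let $F^\delta$ be the average of the translates of $F$ over a cube of side $\delta$ centred at zero. On a given ball, $F^\delta$ is $C^1$-close to $F$ for small $\delta$. Fix such a $\delta$. Each partial derivative of $(\hat F-F)^\delta$ is bounded by $2\sup|\hat F-F|/\delta$, with the supremum over a slightly larger ball. So we can choose a certified $\hat F$ with $\hat F^\delta$ close to $F$ in $C^1$.

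Now replace the average over the cube by an average over a fine regular grid in it. The result is certified. The derivative of $\hat F$ is constant on each of finitely many convex polyhedra. The fraction of grid points in a convex set converges to its relative volume, uniformly over convex sets. Hence the grid averages converge to $\hat F^\delta$ in $\mathrm{Lip}_{loc}$. ∎

### B. Convergence of Responses, Losses and Samples

**Proposition 1.** *Let $\mathcal W$ be a cascade of $C^1$ monotone layers. There are cascades $\mathcal W_k$ of equally many acyclic ReLU monotone RENs such that:*

1. *$\|\mathcal W_k(\boldsymbol y)_0-\mathcal W(\boldsymbol y)_0\|\to0$ for every $\boldsymbol y$ of finite variance;*
2. *$L(\mathcal W_k)\to L(\mathcal W)$ for every regular $\boldsymbol y$;*
3. *for white noise $\boldsymbol u$, every finite block of $\mathcal W_k^{-1}(\boldsymbol u)$ converges in total variation to that of $\mathcal W^{-1}(\boldsymbol u)$.*

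*Proof.* For each layer, apply Lemma 3 to the map (4). This gives acyclic RENs $(f_k,g_k)\to(f,g)$ in $\mathrm{Lip}_{loc}$, which satisfy (3) with the original constants.

To obtain the strict inequality (6), note that acyclicity gives a positive diagonal $\Lambda'$ with
$$2\Delta s^\top\Lambda'(\Delta v-\Delta s)\le C|\Delta\zeta|^2-|\Delta s|^2 .$$
Indeed, it suffices to take rapidly decreasing diagonal entries and then rescale. Add a small multiple of this inequality to (14). Since $\alpha<1$, this yields (6) with $\sigma/2$ in place of $\sigma$.

Claim 1): Suppose the inputs $\boldsymbol u_k$ to a layer converge to $\boldsymbol u$ in mean square. Stationarity gives, at time zero,
$$(1-\alpha)\|x_k-x\|\le C\|u_k-u\|+\|(f_k-f)(x,u)\|.$$
The last term tends to zero by dominated convergence. So states and outputs converge, layer by layer. The same argument applies to the inverse layers. They satisfy (3) with fixed constants, and they converge pointwise because the maps $g_k(x,\cdot)$ are uniformly bi-Lipschitz.

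For the other claims, let $W_x:\mathbb R^{mn}\to\mathbb R^{mn}$ be the $n$-step input–output map of the cascade from initial state $x$. Convergence in $\mathrm{Lip}_{loc}$ to $C^1$ limits is preserved by composition. Thus $x_k\to x$ implies $W_{k,x_k}\to W_x$ in $\mathrm{Lip}_{loc}$.

Claim 2): Take $n=1$. The Jacobians in (1) converge in probability, and their log-determinants are uniformly bounded. The quadratic term converges by Claim 1).

Claim 3): Given the initial state $x$, a generated block has density $\gamma(W_x)\,|\det DW_x|$. Along any subsequence on which the states converge almost surely, these densities converge almost everywhere. They converge in $L^1$ by Scheffé's lemma. Now average over the initial state. ∎

## VI. Nonlinear Spectral Factorization

### A. Two Layers Suffice

We can now answer Problem 1.

**Theorem 2.** *Let $\boldsymbol y$ be a stationary process in $\mathbb R^m$ with finite variance and finite differential entropy rate. For every $\varepsilon>0$ and $n\ge1$ there is a two-layer BiLipREN $\mathcal G$ such that*
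$$\bar h(\boldsymbol y)\le L(\mathcal G^{-1})\le\bar h(\boldsymbol y)+\varepsilon$$
*and, for white noise $\boldsymbol u$,*
$$d_{TV}\big((\mathcal G(\boldsymbol u)_t)_{t=1}^n,\ (y_t)_{t=1}^n\big)\le\varepsilon .$$
*The layers of $\mathcal G^{-1}$ can be taken to be acyclic ReLU RENs.*

*Remark 3.* No causal predictor has mean logarithmic loss below $\bar h(\boldsymbol y)$. The infimum over two-layer BiLipRENs is thus the infimum over all models, stable or not.

*Remark 4.* Suppose a causal system $\mathcal P$ maps white noise to a regular process. Then $\mathcal P=\mathcal G\circ\Theta$ with $\Theta=\mathcal G^{-1}\circ\mathcal P$. By (2), the causal factor $\Theta$ preserves white noise up to relative entropy rate $\varepsilon$. This is an approximate inner–outer factorization, with "all-pass" understood statistically.

*Proof.* It suffices to obtain a fixed multiple of $\varepsilon<1$ in both bounds.

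*Step 1: a smooth Markov model.* Choose $r\ge n$ with $h(y_0\mid y_{-1},\dots,y_{-r})\le\bar h(\boldsymbol y)+\varepsilon$. Let $\pi$ be the density of $(y_{-r},\dots,y_0)$ on $\mathbb R^d$, where $d=m(r+1)$.

Take $\delta\in(0,1)$ and $S>0$. Let $\psi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to one on $[-S,S]$. Let $\varphi$ be a smooth density supported in $[-1/S,1/S]$, and let $[s]$ be $s$ clipped to $[-S,S]$. Pass every scalar coordinate of $\boldsymbol y$ independently through the channel with density
$$K(s,s')=\big(1-(1-\delta)\psi(s')\big)\gamma(s')+(1-\delta)\Big(\int\psi\gamma\Big)\varphi(s'-[s]).$$
We have $K(s,s')\ge\delta\gamma(s')$ everywhere. For some $R$, we have $K(s,s')=\gamma(s')$ whenever $|s'|\ge R$.

The channel output is stationary. Its block density $\tilde\pi$ is smooth and satisfies
$$\tilde\pi\ge\delta^d\gamma,\qquad\tilde\pi\ge\Big((1-\delta)\int\psi\gamma\Big)^d\,(\pi\mathbf 1_{[-S,S]^d})*\varphi^{\otimes d}.$$
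As $S\to\infty$, the last expression tends to $(1-\delta)^d\pi$ in $L^1$, hence almost everywhere along a sequence. Fatou's lemma applied to $\pi\log(\tilde\pi/\delta^d\gamma)\ge0$ gives
$$\limsup D(\pi\|\tilde\pi)\le-d\log(1-\delta)$$
along that sequence. Fix $\delta$ and $S$ so that $D(\pi\|\tilde\pi)\le\varepsilon^2$. By Pinsker's inequality, $d_{TV}(\pi,\tilde\pi)\le\varepsilon$.

Let $q(y\mid p)$ be the conditional density of the last sample under $\tilde\pi$. The chain rule gives
$$\mathbb E[-\log q(y_0\mid p_0)]\le\bar h(\boldsymbol y)+2\varepsilon.\tag{15}$$
The order-$r$ Markov chain with kernel $q$ has stationary block law $\tilde\pi$. Since $q\ge\delta^m\gamma$, Doeblin's condition holds after $r$ steps. The chain therefore converges in total variation, uniformly over initial conditions.

*Step 2: its whitening filter.* Under $\tilde\pi$, the density of $y^j$ given $p,y^1,\dots,y^{j-1}$ is an average of the densities $K(s,\cdot)$. Let $T^j$ be its distribution function followed by the Gaussian quantile function. Then $T$ is smooth, and $\partial_yT$ is triangular with positive diagonal.

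We have $T^j=y^j$ for $|y^j|\ge R$. Also, $T^j$ does not vary with a conditioning variable whose modulus is at least $R$. So $T$ defines an elementary filter $\mathcal T$, and $q=\gamma(T)\det\partial_yT$.

*Step 3: likelihood.* Apply Theorem 1 to $\mathcal T$ with a small tolerance $\varepsilon'$, obtaining $\mathcal W$. The integrand of (1) equals $-\log q(y_0\mid p_0)$ outside an event of probability at most $\varepsilon'$. On that event it exceeds $-\log q$ by at most $C(1+|y_0|^2)$, with $C$ independent of $\varepsilon'$. By (15) and finiteness of the variance, $L(\mathcal W)\le\bar h(\boldsymbol y)+3\varepsilon$ for small $\varepsilon'$.

*Step 4: samples.* Let $\boldsymbol y'=\mathcal W^{-1}(\boldsymbol u)$. Set $y''_t=y'_t$ for $t<-M$, and solve $T(p''_t,y''_t)=u_t$ recursively for $t\ge-M$. This is a Markov chain with kernel $q$, because its initial condition is independent of the later noise.

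By Step 1, we can fix $M$ independently of $\varepsilon'$ so that the law of $(y''_{-r},\dots,y''_0)$ is within $\varepsilon$ of $\tilde\pi$. By Claim 3) of Theorem 1 and injectivity of $T(p,\cdot)$, we have $y''_t=y'_t$ for all $t\le0$, except with probability at most $(M+1)\varepsilon'$. For small $\varepsilon'$, the block law of $\boldsymbol y'$ is thus within $3\varepsilon$ of $\pi$.

Finally, apply Proposition 1 and take $\mathcal G=\mathcal W_k^{-1}$ for large $k$. The lower bound on the loss is (2). ∎

### B. One Layer Does Not Suffice

**Theorem 3.** *Let $\boldsymbol y=\boldsymbol S(z)\boldsymbol u$, where $\boldsymbol u$ is scalar white noise and $\boldsymbol S$ is real rational, stable and minimum-phase, with $0<\boldsymbol S(\infty)<\infty$. Suppose $\operatorname{Re}\boldsymbol S<0$ somewhere on the unit circle, and let $\Omega$ be the set where this holds. Then every one-layer BiLipREN $\mathcal W$ satisfies*
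$$L(\mathcal W)-\bar h(\boldsymbol y)\ge\frac{\big(\int_\Omega\operatorname{Re}\boldsymbol S\big)^2}{2\int_\Omega|\boldsymbol S|^2}>0,$$
*where the integrals use normalized arc length.*

*Proof.* Changing the sign of $\mathcal W$ does not change the loss, so assume $\mathcal W$ is a monotone layer. Given the past, $w_0=\phi(u_0)$ for an increasing bi-Lipschitz function $\phi$. Gaussian integration by parts, as in [19], gives
$$\begin{aligned}L(\mathcal W)-\bar h(\boldsymbol y)&=\mathbb E\big[\tfrac12\phi^2-\tfrac12-\log\phi'\big]\\&=\mathbb E\big[\tfrac12(\phi-u_0)^2+\phi'-1-\log\phi'\big]\ge\tfrac12\|w_0-u_0\|^2 .\end{aligned}$$

Let $\boldsymbol u_\Omega$ be the spectral component of $\boldsymbol u$ on $\Omega$. The process $\boldsymbol u-2\boldsymbol u_\Omega$ is again white noise. Apply (5) to the responses to these two noises:
$$\begin{aligned}0\le\mathbb E[\Delta y_0\Delta w_0]&\le\mathbb E[\Delta y_0\Delta u_0]+2\|\Delta y_0\|\,\|w_0-u_0\|\\&=4\int_\Omega\operatorname{Re}\boldsymbol S+4\Big(\int_\Omega|\boldsymbol S|^2\Big)^{1/2}\|w_0-u_0\| .\end{aligned}$$
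The two displays give the result. ∎

## VII. Mean-Square Approximation of Causal Systems

We turn to Problem 2. Let $\mathcal F(\boldsymbol u)_t=F(u_{<t},u_t)$ with $F$ measurable. We allow infinite values on a null set. Call $\mathcal F$ *triangular* if each $F^j$ depends only on $u_{<t},u_t^1,\dots,u_t^j$ and is nondecreasing in $u_t^j$. Every strictly causal system is triangular.

**Theorem 4.** *Let $\boldsymbol u$ be regular and $\|\mathcal F(\boldsymbol u)_0\|<\infty$. Measure approximation by $\|\mathcal G(\boldsymbol u)_0-\mathcal F(\boldsymbol u)_0\|$.*

1. *If $\mathcal F$ is triangular, it is a limit of two-layer BiLipRENs.*
2. *If $m=1$, then $\mathcal F$ is a limit of BiLipRENs of arbitrary depths if and only if $\mathcal F$ or $-\mathcal F$ agrees almost surely with a triangular system. Two layers then suffice.*
3. *If $m\ge2$, then $\mathcal F$ is always a limit of five-layer BiLipRENs.*

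*Proof.* Claim 1): By Theorem 1 and Proposition 1, it suffices to approximate $\mathcal F$ by elementary filters. Fix $j$, put $s=u_0^j$, and let $p$ collect the other arguments of $F^j$.

Truncating and quantizing its values approximates $F^j$ by a constant plus a positive combination of indicators $\mathbf 1\{F^j>l\}$. Since $s$ has a conditional density, each indicator equals $\mathbf 1\{s>e(p)\}$ almost surely, for a measurable threshold $e$. Clip $e$, and approximate it in probability by a smooth compactly supported function $\tilde e$ of finitely many coordinates. Then $\chi((s-\tilde e(p))/\delta)$ approximates the indicator in mean square for small $\delta$.

To the resulting approximation of $F^j$, add $s-(1-\delta)\operatorname{sat}(s)$. Here $\operatorname{sat}$ is smooth, has slopes in $[0,1]$, is the identity on a long interval around zero, and has zero derivative outside a longer one. The added term is small in mean square and has slope at least $\delta$. The filter so obtained is elementary.

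Claim 2): Sufficiency follows from Claim 1). Conversely, a scalar BiLipREN is either increasing in its current input for all states, or decreasing for all states. From an approximating sequence, extract an almost surely convergent subsequence of one type. Its pointwise upper limit is monotone in the current input.

Claim 3): We store information in small perturbations of a coordinate, as in [9]. By martingale convergence, assume
$$\mathcal F(\boldsymbol u)_t=f\big(Q(u_{t-r}),\dots,Q(u_t)\big),$$
where $Q$ is a coordinatewise nondecreasing quantizer with finite range. Choose an orthogonal matrix $O$ whose first row separates the points of that range. Put $\mathcal F_1(\boldsymbol u)_t=OQ(u_t)$. Its first coordinate $c_t$ determines $Q(u_t)$.

Extend each $f^j$ to a bounded Lipschitz function of $(c_{t-r},\dots,c_t)$. Let $\mathcal F_2$ read its first input coordinate as $c$, and output
$$(c_t,\ f^2+\delta c_t,\ f^3,\dots,f^m).$$
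For all but finitely many $\delta$, the second coordinate determines $c_t$ on the finite set of values that occur. So $f^1$ is a bounded Lipschitz function of the last $r+1$ values of that coordinate. Let $\mathcal F_3$ overwrite the first coordinate with this function and keep the others. Then $\mathcal F_3\circ\mathcal F_2\circ\mathcal F_1$ is within $O(\delta)$ of $\mathcal F$.

Smoothing $Q$ and adding a small multiple of the identity gives a static monotone layer. By Proposition 1, one layer therefore approximates $\mathcal F_1$. The filter $\mathcal F_2$ is triangular, and $\mathcal F_3$ is triangular after its first two coordinates are exchanged. Both are Lipschitz with finite memory, and BiLipRENs preserve regularity. We may thus apply Claim 1) to $\mathcal F_2$ and then to $\mathcal F_3$, each time with the output of the preceding approximation as input. The total depth is $1+2+2$. ∎

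**Corollary 1.** *Let $\boldsymbol y$ have finite variance and be a measurable time-invariant function of white noise, not necessarily causal. For every $\varepsilon>0$ there are a two-layer BiLipREN $\mathcal G$ and a white noise $\boldsymbol u$, jointly stationary with $\boldsymbol y$, such that $\|\mathcal G(\boldsymbol u)_t-y_t\|\le\varepsilon$ for all $t$.*

*Proof.* Approximate $y_0$ by its conditional expectation on a finite window of the noise. After the noise is shifted, this approximation is strictly causal. Apply Claim 1) of Theorem 4. ∎

## VIII. Illustrative Examples

### A. Gaussian Processes with Large Phase

Let $\boldsymbol S(z)=(1+0.9z^{-1})^N$. For $N=2$, its real part on the unit circle is $0.19+1.8\cos\omega+1.62\cos^2\omega$. This equals $-0.31$ at $\cos\omega=-5/9$, so Theorem 3 excludes one layer.

For general $N$, the maximal phase is $N\arcsin0.9$. An exact cascade of linear strongly monotone layers therefore needs more than $(2N/\pi)\arcsin0.9$ of them. By Theorem 2, two nonlinear layers approach the optimal likelihood for every $N$.

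### B. Non-Minimum-Phase Plants

The delayed plant $y_{t+1}=0.9\tanh y_t+u_{t-3}$ is fitted in [1] with the help of an all-pass factor. It is strictly causal, so two layers approximate it in mean square without that factor. The same holds for $y_t=u_t+2u_{t-1}$.

Linear minimum-phase models cannot approximate the latter plant under white-noise input, by Hurwitz's theorem. For BiLipRENs with unrestricted bounds, in contrast, an arbitrarily small validation error does not imply that the plant is minimum-phase. Theorem 4 makes no claim that the inverse of the model inverts the plant.

### C. A Source with Two Permanent Modes

Let $y_t=s+u_t$, where $s=\pm1$ is a single fair sign independent of the white noise. This process is regular, and it never forgets its mode. Theorem 2 still applies, although every BiLipREN forgets exponentially.

The cost appears in the Lipschitz bound $\nu$ of the generator. Let $A_n=n^{-1}\sum_{t=1}^n\Phi(y_t)$, where $\Phi$ is the Gaussian distribution function. Under the data, $\operatorname{Var}A_n\ge v_*:=\operatorname{Var}\mathbb E[\Phi(y_0)\mid s]>0$. Under the model, the Gaussian Poincaré inequality gives $\operatorname{Var}A_n\le\nu^2/n$. Since $0\le A_n\le1$, total variation accuracy $\varepsilon$ forces
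$$\nu^2\ge n(v_*-\varepsilon).$$
So Theorem 2 cannot hold with fixed Lipschitz bounds, and a regular process need not have an exact robustly invertible BiLipREN factor.

## IX. Conclusion

For stationary data with finite variance and finite entropy rate, robust invertibility does not raise the infimum of the negative log-likelihood. Two BiLipREN layers approach the entropy rate, and in general one layer does not. The same construction determines the mean-square closure of the model class under regular inputs. How fast the width and the Lipschitz bounds must grow with the accuracy remains open, as does the least universal depth for multichannel system approximation.
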